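# Binary Restricted Isometry Matrices With Asymptotically Fewest Rows: A Deterministic Quasi-Polynomial-Time Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Gao, Ge, and Zhang constructed binary sensing matrices from algebraic curves. We construct matrices of the same form with fewer rows and prove that the new number is asymptotically optimal. Suppose that $k\to\infty$, $0<\delta\le1$, $\log(1/\delta)=o(\sqrt k)$, and $\log n/\log(k/\delta)\to\infty$. Then the least number of rows of a binary matrix with $n$ columns which, after its columns are normalized, has the restricted isometry property of order $k$ with constant $\delta$ is
$$(4+o(1))\,\frac{k^2\log n}{\delta^2\log(k/\delta)}.$$
The answer is the same for all nonnegative matrices. It improves by an unbounded factor on the known bounds from algebraic curves, Gilbert–Varshamov codes, and random binary matrices. We also find the sharp constant for fixed $\delta$ and $n=k^{\alpha+o(1)}$, where $\alpha>2$ is not an integer. For each fixed $\varepsilon>0$, a deterministic algorithm attains these bounds within a factor $1+\varepsilon$ in time $n^{O(\log(k/\delta))}$.

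**Index Terms**—Binary matrix, compressed sensing (CS), derandomization, deterministic construction, nonnegative matrix, restricted isometry property (RIP).

## I. INTRODUCTION

In compressed sensing (CS), a signal $x\in\mathbb R^n$ is to be recovered from $\Phi x$, where the sensing matrix $\Phi$ has $m\ll n$ rows. The signal is assumed to be $k$-sparse, that is, to have at most $k$ nonzero entries. Following Candès and Tao [3], let $\delta_k(\Phi)$ be the least $\delta\ge0$ such that
$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2\tag{1}$$
for all $k$-sparse $x$. Condition (1) is the restricted isometry property (RIP) of order $k$. When $\delta_{2k}(\Phi)$ is small enough, $\ell_1$-minimization recovers every $k$-sparse signal.

Most deterministic constructions obtain the RIP from coherence. If $\Phi$ has unit columns $\varphi_1,\dots,\varphi_n$, its coherence is $\mu(\Phi)=\max_{a\ne b}|\langle\varphi_a,\varphi_b\rangle|$.

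*Lemma 1.1 ([2, Proposition 1]):* A matrix with unit columns satisfies $\delta_k(\Phi)\le(k-1)\mu(\Phi)$.

Throughout the paper, logarithms are natural, $k\ge2$, $0<\delta\le1$, and
$$r=\frac{k-1}{\delta}.$$
Thus, coherence $1/r$ suffices for $\delta_k\le\delta$.

We are concerned with binary matrices, whose entries are 0 and 1 before the columns are normalized. For $n\ge r$, DeVore's polynomial construction [6] needs $O(r^2(\log n/\log r)^2)$ rows. Li, Gao, Ge, and Zhang [12] replace polynomials by functions on an algebraic curve, which saves rows when $n$ is very large. Codes on the Gilbert–Varshamov bound give $O(r^2\log n)$ rows [5], and Porat and Rothschild [14] construct such codes deterministically in time polynomial in the size of the matrix. The bound recorded for random binary matrices in [1] is $O(r^2\log(n/k))$. For $n\ge r^2$, the best earlier bound we know of, even for existence, is therefore
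$$m=O\Big(r^2\min\Big\{\log n,\ \Big(\frac{\log n}{\log r}\Big)^2\Big\}\Big).\tag{2}$$

On the other side, Chandar [4] showed that binary matrices cannot avoid the quadratic dependence on $k$. Nelson and Nguyen [13] proved lower bounds on the column weights of RIP matrices. Allen-Zhu, Gelashvili, Micali, and Shavit [1] proved lower bounds for nonnegative matrices that match the random construction up to logarithmic factors. With signed or complex entries, the quadratic barrier can be passed explicitly when $n$ is not much larger than $m$. This was first done by Bourgain *et al.* [2], and Kümmerle and Mixon [11] have reached $k=m^{2/3-o(1)}$.

In this paper, we determine the optimal number of rows in the binary case when $k$ is large compared with $\log^2r$. The order of magnitude is $\min\{n,\ r^2\log n/\log r\}$, and the leading constant is 4 when $\log n/\log r\to\infty$. For $n\ge r^2$, this improves (2) by a factor of order $\min\{\log r,\ \log n/\log r\}$. Our matrices have the same block form as those of [12], but we bound $\delta_k$ directly instead of passing through Lemma 1.1. They are produced by a deterministic algorithm rather than by a formula, and its running time at the optimal number of rows is quasi-polynomial in $n$. In polynomial time, the same algorithm gives $cr^2\log n$ rows for any fixed $c>0$, once $r$ and $k/\log^2r$ are large enough.

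Section II collects two elementary tools. Section III reviews the construction from curves, presents the new construction, and proves the matching lower bound. Section IV gives examples, and Section V concludes.

## II. BACKGROUND

### A. Binary Matrices From Codes

Write $[q]=\{1,\dots,q\}$. A *code* is a list of words $c_1,\dots,c_n\in[q]^w$. As in [9], [6], and [12], it defines a binary matrix $\Phi_0$ with $m=wq$ rows, indexed by the pairs $\omega=(i,v)\in[w]\times[q]$. Column $a$ has a one in row $(i,v)$ if and only if $c_a(i)=v$. We call $\Phi=\Phi_0/\sqrt w$ the *matrix of the code*. Its columns are unit vectors.

Let $N(\omega)\subseteq[n]$ be the set of columns with a one in row $\omega$. Then
$$\|\Phi x\|_2^2-\|x\|_2^2=\frac2w\sum_\omega\ \sum_{\{a,b\}\subseteq N(\omega)}x_ax_b,\tag{3}$$
where the inner sum is over two-element subsets. Replacing each $x_a$ by $|x_a|$ cannot decrease the absolute value of the right side. Hence, it suffices to consider nonnegative $x$ when bounding $\delta_k(\Phi)$.

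### B. Conditional Expectations

A *random code* has all $nw$ symbols independent and uniform. We use the method of conditional expectations [15], which also underlies [14].

*Lemma 2.1:* Let $\Psi$ be a real function of a code. Fix the symbols of a random code one at a time, each time choosing a value that minimizes the conditional expectation of $\Psi$. The resulting code satisfies $\Psi\le\mathbb E\Psi$.

*Proof:* At each step, the current conditional expectation is the average of the $q$ possible next ones, so it never increases. ∎

## III. MAIN RESULT

### A. Review of the Construction From Curves

Let $\mathcal X$ be an algebraic curve of genus $g$ over $\mathbb F_q$, and let $\mathcal P$ be a set of $w$ rational points on it. Let $G$ be a divisor with $0\le\deg G<w$ whose support avoids $\mathcal P$. Evaluating the Riemann–Roch space of $G$ on $\mathcal P$ gives a code with $n=q^{\ell(G)}$ words.

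*Theorem 3.1 ([12, Th. 3.2]):* The matrix $\Phi$ of this code has coherence at most $\deg G/w$.

If $\deg G\ge2g-1$, the Riemann–Roch theorem and Lemma 1.1 turn this into
$$\delta_k(\Phi)\le(k-1)\Big(\frac gw+\frac{\log_qn-1}{w}\Big).\tag{4}$$
The Hasse–Weil bound $w\le q+1+2g\sqrt q$ forces $g/w\ge1/(4\sqrt q)$ as soon as $w\ge2(q+1)$. For large $q$ and $k$, our construction replaces $g/w$ by $1/q$ and leaves the second term of (4) essentially unchanged.

### B. Main Construction

Fix $0<\varepsilon<1$, and let $C$ be sufficiently large in terms of $\varepsilon$. Let $q,w,j,k,n$ be positive integers with
$$q\ge C,\qquad C\log^2q\le k\le q,\qquad jq\le w\le jq^2,\qquad k\le n\le k(q/C)^{j+1}.\tag{5}$$
Put
$$\lambda=\frac wq,\qquad\gamma=\frac1{\lceil20/\varepsilon\rceil},\qquad\eta=\frac{\gamma^3}{64},\qquad\kappa=\Big(\frac{\gamma\eta}2\Big)^2,\qquad R=\frac{2j}\eta.$$
Note that $R$ is an integer. Choose integers $s$ and $u$ with
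$$\gamma^{-3}\Big(1+\frac{\log n}\lambda\Big)\le s\le2\gamma^{-3}\Big(1+\frac{\log n}\lambda\Big),\qquad\frac{\log q}{4\gamma}\le u\le\frac{\log q}{2\gamma}.$$
By (5), $\log n\le3j\log q\le3\lambda\log q$, so $s\le8\gamma^{-3}\log q$. Since $C$ is large, we have $u\ge2$, $R\le wq$, and
$$s\le32\gamma^{-2}u,\qquad s\le q^{1/4},\qquad s\le\sqrt k,\qquad(1+\gamma)^{u/2}\le q^{1/4}.\tag{6}$$

We control two statistics of a code. Let $f(l)=\binom l2$ for $0\le l\le u$, and let $f(l)=0$ for $l>u$. For a set $T$ of columns, define
$$Y(T)=\sum_\omega f(|N(\omega)\cap T|).$$
This counts the overlaps between pairs of columns of $T$, ignoring rows shared by more than $u$ of them. For a set $H$ of rows, let $Z(H)$ be the number of columns that have ones in more than $j$ rows of $H$.

Set $y_0=\lceil(1+3\gamma)\lambda s^2/2\rceil$, $z_0=\lceil\kappa k\rceil$, and $\beta=3^{j+1}$. Define
$$\Psi=\sum_{1\le|T|\le s}(1+\gamma)^{Y(T)-y_0}+\sum_{|H|=R}\beta^{Z(H)-z_0}.\tag{7}$$
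Our code is the one obtained by applying Lemma 2.1 to $\Psi$.

*Theorem 3.2:* For each $0<\varepsilon<1$, there is a constant $C$ such that, under (5), the matrix $\Phi$ of this code has size $wq\times n$ and satisfies
$$\delta_k(\Phi)\le(1+\varepsilon)\,k\Big(\frac1q+\frac jw\Big).\tag{8}$$
It is computed deterministically in time $\big(q^jn^{1+(\log n)/\lambda}\big)^{C}$. Moreover, the matrix of a random code satisfies (8) with probability at least $1-2/n$.

The proof uses two lemmas.

*Lemma 3.3:* For a random code, $\mathbb E\Psi\le2/n$.

*Proof:* Fix $T$ with $|T|\le s$. Then $Y(T)=Y_1+\dots+Y_w$, where $Y_i$ is the contribution of the rows $(i,v)$, $v\in[q]$, and the $Y_i$ are independent. Put $F(l)=(1+\gamma)^{f(l)}-1$. This is nonnegative and vanishes unless $2\le l\le u$. Expanding a product gives
$$(1+\gamma)^{Y_i}=\prod_{v}\big(1+F(|N(i,v)\cap T|)\big)\le\sum_{\mathcal B}\prod_{B\in\mathcal B}F(|B|)\,\mathbf 1[a\mapsto c_a(i)\text{ is constant on }B].$$
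Here $\mathcal B$ runs over all families of pairwise disjoint subsets of $T$ with sizes between 2 and $u$, including the empty family. The events attached to disjoint sets $B$ are independent and have probabilities $q^{1-|B|}$. Taking expectations and then dropping the disjointness condition, we get
$$\mathbb E(1+\gamma)^{Y_i}\le\exp\Big(\sum_{l=2}^u\frac{s^l}{l!}F(l)q^{1-l}\Big).$$
The term $l=2$ is $\gamma s^2/(2q)$. For $3\le l\le u$, (6) gives $F(l)\le q^{(l-1)/4}$, and hence
$$s^lF(l)q^{1-l}\le s^2q^{(1-2l)/4}\le s^2q^{-5/4}.$$
Since $\sum_{l\ge3}1/l!<1/2$ and $q^{-1/4}\le\gamma^2$, it follows that
$$\mathbb E(1+\gamma)^{Y(T)}\le\exp\big((\gamma+\gamma^2)\lambda s^2/2\big).$$
Also, $(1+3\gamma)\log(1+\gamma)\ge\gamma+2\gamma^2$. By the choice of $s$,
$$\mathbb E(1+\gamma)^{Y(T)-y_0}\le\exp(-\gamma^2\lambda s^2/2)\le n^{-2s}.$$
There are at most $n^s$ sets $T$, so the first sum in (7) has expectation at most $1/n$.

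Now fix $H$ with $|H|=R$. A given column has ones in more than $j$ rows of $H$ with probability
$$p\le\binom R{j+1}q^{-j-1}\le\Big(\frac{2e}{\eta q}\Big)^{j+1}.$$
The columns are independent, so (5) gives, for large $C$,
$$\mathbb E\beta^{Z(H)}\le\exp(\beta np)\le\exp\Big(k\Big(\frac{6e}{\eta C}\Big)^{j+1}\Big)\le\exp(\kappa k).$$
Hence, $\mathbb E\beta^{Z(H)-z_0}\le\exp(-j\kappa k)$. The number of sets $H$ is at most $(ewq/R)^R\le q^{3R}$. Because $k\ge C\log^2q$, the second sum in (7) has expectation at most
$$\exp\big(6j\eta^{-1}\log q-j\kappa k\big)\le q^{-3j}\le1/n.\qquad∎$$

The next lemma treats light and heavy rows separately, in the spirit of the Kahn–Szemerédi argument [8]. For the light rows, we pass to a small set of columns by sampling, as in Maurey's empirical method. Small sets of columns are also used to certify the RIP in [10] and [7].

*Lemma 3.4:* If a code has $\Psi<1$, then its matrix satisfies (8).

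*Proof:* Every term of (7) is less than 1. Therefore,
$$Y(T)\le(1+3\gamma)\lambda s^2/2\quad\text{if }|T|\le s,\qquad Z(H)\le\kappa k\quad\text{if }|H|\le R,\tag{9}$$
where we used that $Z$ is monotone under inclusion. Let $x$ be a nonnegative $k$-sparse unit vector, and put
$$x(\omega)=\sum_{a\in N(\omega)}x_a\le\|x\|_1\le\sqrt k.$$
Call a row $\omega$ *heavy* if $x(\omega)>\eta\sqrt k$, and *light* otherwise.

We begin with the heavy rows. Let $|H|\le R$. All but at most $\kappa k$ columns have at most $j$ ones in $H$. Applying the Cauchy–Schwarz inequality to the exceptional columns, we obtain
$$\sum_{\omega\in H}x(\omega)\le j\sqrt k+R\sqrt{\kappa k}=(1+\gamma)j\sqrt k.\tag{10}$$
A set of $R$ heavy rows would make the left side larger than $R\eta\sqrt k=2j\sqrt k$. So there are fewer than $R$ heavy rows, and (10) applies to the set of all of them. Consequently,
$$2\sum_{\omega\text{ heavy}}\ \sum_{\{a,b\}\subseteq N(\omega)}x_ax_b\le\sum_{\omega\text{ heavy}}x(\omega)^2\le(1+\gamma)jk.\tag{11}$$

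For the light rows, put $t=(1-2\gamma)s$. Form a random set $T$ by including each column $a$ independently with probability $tx_a/\sqrt k$. These probabilities are at most 1 by (6), and their sum is at most $t$. Fix a light row $\omega$ and a pair $\{a,b\}\subseteq N(\omega)$, and condition on $a,b\in T$.

The number of other elements of $T$ has mean and variance at most $t$. Since $s-1-t\ge\gamma s$, Chebyshev's inequality shows that $|T|>s$ has conditional probability at most $1/(\gamma^2s)\le\gamma$.

The number of other elements of $N(\omega)\cap T$ has mean at most $t\eta$. By Markov's inequality and (6), the event $|N(\omega)\cap T|>u$ has conditional probability at most
$$\frac{s\eta}{u-1}\le64\gamma^{-2}\eta=\gamma.$$

Thus, with conditional probability at least $1-2\gamma$, we have $|T|\le s$ and the overlap of $a$ and $b$ in row $\omega$ is counted by $Y(T)$. Summing over $\omega$ and $\{a,b\}$ and using (9), we find
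$$(1-2\gamma)\frac{t^2}k\sum_{\omega\text{ light}}\ \sum_{\{a,b\}\subseteq N(\omega)}x_ax_b\le\mathbb E\big[Y(T)\mathbf 1_{|T|\le s}\big]\le(1+3\gamma)\frac{\lambda s^2}2.$$
Therefore,
$$2\sum_{\omega\text{ light}}\ \sum_{\{a,b\}\subseteq N(\omega)}x_ax_b\le\frac{1+3\gamma}{(1-2\gamma)^3}\lambda k\le(1+13\gamma)\lambda k.\tag{12}$$
Substituting (11) and (12) into (3) gives $\delta_k(\Phi)\le(1+\varepsilon)k(\lambda+j)/w$, which is (8). ∎

*Proof of Theorem 3.2:* By Lemmas 2.1 and 3.3, the constructed code has $\Psi\le2/n<1$, so Lemma 3.4 gives (8). For a random code, Markov's inequality gives $\Pr(\Psi\ge1)\le2/n$.

It remains to compute the conditional expectations. Up to its constant factor, the conditional expectation of the term indexed by $T$ is a product over the $w$ positions. Suppose that at some position, $d$ of the words in $T$ have unfixed symbols and $l_v$ of them have been given the symbol $v$. The factor for this position is $d!\,q^{-d}$ times the coefficient of $X^d$ in
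$$\prod_{v=1}^q\ \sum_{h=0}^d(1+\gamma)^{f(l_v+h)}\frac{X^h}{h!}.$$
The term indexed by $H$ has conditional expectation $\beta^{-z_0}\prod_a(1+(\beta-1)p_a)$, where $p_a$ is the conditional probability that column $a$ has more than $j$ ones in $H$. This is a tail probability of a sum of $w$ independent Bernoulli variables, and it is obtained by multiplying $w$ linear polynomials.

All these numbers are rational, with a common denominator of bit length polynomial in $n$, $w$, and $q$. There are at most $n^s+q^{3R}$ terms, and each is evaluated $nwq$ times. The stated running time follows from the bounds on $s$ and $R$ and from $w\le q^{3j}$. ∎

For a given number $wq$ of rows, the right side of (8) is smallest when $w=jq$.

*Corollary 3.5:* For each $0<\varepsilon<1$, there is a constant $C$ with the following property. Let $j\ge1$ be an integer, and suppose that $r\ge C$, $k\ge C\log^2r$, and $k\le n\le k(r/C)^{j+1}$. Then a column-normalized binary matrix with $n$ columns, $\delta_k\le\delta$, and
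$$m\le(4+\varepsilon)jr^2$$
rows can be computed deterministically in time $n^{C\log r}$.

*Proof:* Let $C_1$ be the constant of Theorem 3.2 for $\varepsilon'=\varepsilon/20$, and put $q=\lceil2(1+\varepsilon')k/\delta\rceil$. For large $C$, we have $q^2\le(4+\varepsilon)r^2$, $q\ge C_1^2$, and $C_1\log^2q\le k\le q$. If $n<q$, take the identity matrix.

Otherwise, let $j'$ be the least positive integer with $n\le k(q/C_1)^{j'+1}$. Then $j'\le j$. Theorem 3.2 with $w=j'q$ gives $j'q^2$ rows and $\delta_k\le2(1+\varepsilon')k/q\le\delta$. Since $q/C_1\ge\sqrt q$ and $n\ge q$, minimality gives $q^{j'}\le n^2$. Together with $(\log n)/j'\le3\log q$, this bounds the running time. ∎

### C. A Matching Lower Bound

Both terms of (8) reflect unavoidable overlaps. Many columns must share $j$ rows, and these columns must also overlap at the average rate in the remaining rows. Pigeonhole arguments of the first kind appear in [13] and [1]. To obtain the constant 4, we add the two effects, while allowing the entries to have different sizes.

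*Theorem 3.6:* For each $0<\varepsilon<1$, there is a constant $C$ with the following property. Let $j\ge1$ be an integer, and suppose that $r\ge C$ and $n\ge(Cr)^{j+1}$. If an $m\times n$ matrix $\Phi$ has nonnegative entries, unit columns, and $\delta_k(\Phi)\le\delta$, then
$$m\ge(4-\varepsilon)jr^2.$$

*Proof:* In this proof, $\gamma=\varepsilon/100$. We may assume that $m<4jr^2$.

Apply (1) to the indicator vector of $k$ columns. It shows that the average inner product of distinct columns among them is at most $1/r$. By averaging, the same holds for every larger set of columns. Let $\bar\varphi_X$ be the mean of the columns in a set $X$. Since $r/\gamma\ge r+1\ge k$,
$$\|\bar\varphi_X\|_2^2\le\frac1r+\frac1{|X|}\le\frac{1+\gamma}r\qquad\text{whenever }|X|\ge r/\gamma.\tag{13}$$

*Step 1: Removing large entries.* Call an entry *large* if its square exceeds $1/r$. A row has fewer than $k$ large entries, since otherwise $k$ columns would have all their pairwise inner products above $1/r$. Let $x$ be a row with all its other entries replaced by zero. Then $\|x\|_2^4\le\|\Phi x\|_2^2\le2\|x\|_2^2$. So the squares of all the large entries of $\Phi$ sum to at most $2m$.

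Discard each column in which the squares of the large entries sum to more than $\gamma$. For large $C$, this discards at most $2m/\gamma\le n/2$ columns.

*Step 2: Fixing the $\ell_1$-norm.* Put $L_i=(1+\gamma)^i\sqrt{jr/2}$, and let $I$ be the least index with $L_I^2\ge5jr$. It depends only on $\gamma$. Fewer than $r/\gamma\le n/4$ columns have $\ell_1$-norm above $L_I$. Otherwise, by nonnegativity, their mean would have squared $\ell_2$-norm at least $L_I^2/m>5/(4r)$, contrary to (13).

Hence, there is a set $X_0$ of at least $n/(4(I+1))$ remaining columns whose $\ell_1$-norms all lie in one of the intervals
$$[0,L_0],\ (L_0,L_1],\ \dots,\ (L_{I-1},L_I].$$
Let $L$ be the right endpoint of this interval, and put $\theta=(1-3\gamma)/L$. Then
$$\frac1{6jr}\le\theta^2\le\frac2{jr}.\tag{14}$$

*Step 3: Finding common rows.* We maintain a nonempty set $X\subseteq X_0$ and nonnegative integers $h_\omega$, one for each row, such that
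$$\varphi_a(\omega)^2\ge h_\omega\theta^2\qquad\text{for all }a\in X\text{ and all }\omega.$$
Initially, $X=X_0$ and all $h_\omega$ are zero. We stop when $\sum_\omega h_\omega=j$.

Suppose that $\sum_\omega h_\omega<j$. For $a\in X$, put $z_a(\omega)=(\varphi_a(\omega)^2-h_\omega\theta^2)^{1/2}$. Then $\|z_a\|_1\le L$ and $\|z_a\|_2^2\ge1-j\theta^2\ge1-\gamma$. The entries of $z_a$ below $\theta$ contribute at most $\theta L=1-3\gamma$ to $\|z_a\|_2^2$. The rows where $\varphi_a$ is large contribute at most $\gamma$. So the entries with $\theta^2\le z_a(\omega)^2\le1/r$ contribute at least $\gamma$.

For an integer $d\ge1$, let $p(\omega,d)$ be the fraction of $a\in X$ with $d\theta^2\le z_a(\omega)^2<(d+1)\theta^2$. By (14),
$$\gamma\le\sum_\omega\sum_{d=1}^{6j}2d\theta^2p(\omega,d).$$
Put $\rho=\gamma/(32r)$. If $p(\omega,d)<\rho/d^3$ held for every term, the right side would be less than $4m\theta^2\rho\le32r\rho=\gamma$. Thus, some $\omega$ and some $d\le6j$ satisfy $p(\omega,d)\ge\rho/d^3$. Replace $X$ by the corresponding subset, and increase $h_\omega$ by $\min\{d,\ j-\sum_{\omega'}h_{\omega'}\}$. The invariant is preserved.

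Every step but the last increases $\sum_\omega h_\omega$ by $d$ and keeps a fraction at least $\rho/d^3\ge\rho^d$ of the columns. The last step increases the sum by at least 1 and keeps a fraction at least $\rho/(6j)^3$. The final set therefore satisfies
$$|X|\ge\frac{n\rho^j}{4(I+1)(6j)^3}\ge\frac{Cr\,(C\gamma/32)^j}{864(I+1)j^3}\ge\frac r\gamma$$
for every $j\ge1$, provided that $C$ is large.

*Step 4: Adding the two contributions.* Define $y(\omega)=\theta\sqrt{h_\omega}$. Then $\bar\varphi_X\ge y\ge0$ entrywise, $\|y\|_2^2=j\theta^2$, and $\|y\|_1\le j\theta$. By (13) and the Cauchy–Schwarz inequality,
$$\frac{1+\gamma}r\ge\|y\|_2^2+\|\bar\varphi_X-y\|_2^2\ge j\theta^2+\frac{(\|\bar\varphi_X\|_1-\|y\|_1)^2}m.\tag{15}$$
If $L=L_0$, then $j\theta^2=2(1-3\gamma)^2/r$, which contradicts (15). So $L>L_0$, and $\|\bar\varphi_X\|_1\ge(1-\gamma)L$. Also, $\|y\|_1\le j/L\le2L/r\le\gamma L$. Now (15) gives
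$$\frac{1+\gamma}r\ge(1-3\gamma)^2\Big(\frac j{L^2}+\frac{L^2}m\Big)\ge2(1-3\gamma)^2\sqrt{\frac jm}.$$
Hence, $m\ge4(1-14\gamma)jr^2\ge(4-\varepsilon)jr^2$. ∎

### D. The Optimal Number of Rows

Let $M_+(n,k,\delta)$ be the least number of rows of a nonnegative matrix with $n$ unit columns and $\delta_k\le\delta$. Let $M_{\rm bin}(n,k,\delta)$ be the same minimum over column-normalized binary matrices. Clearly, $M_+\le M_{\rm bin}$.

*Theorem 3.7:* Let $k\to\infty$, with $n\ge k$, $0<\delta\le1$, and $\log(1/\delta)=o(\sqrt k)$. The following statements hold for both $M=M_+$ and $M=M_{\rm bin}$.

1) If $\log n/\log r\to\infty$, then $M=(4+o(1))\,r^2\log n/\log r$.

2) If $\delta=k^{-o(1)}$ and $n=k^{\alpha+o(1)}$ for a fixed noninteger $\alpha>2$, then $M=(4(\lfloor\alpha\rfloor-1)+o(1))\,r^2$.

3) In all cases, $M=\Theta(\min\{n,\ r^2\log n/\log r\})$.

*Proof:* The assumptions imply $r\to\infty$ and $k/\log^2r\to\infty$. Fix $\varepsilon$, and take $C$ large enough for both Corollary 3.5 and Theorem 3.6.

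For 1), use $j=\lceil\log n/\log(r/C)\rceil$ in the corollary and $j=\lfloor\log n/\log(Cr)\rfloor-1$ in the theorem. Both values are $(1+o(1))\log n/\log r$. For 2), we have $r=k^{1+o(1)}$, and $j=\lfloor\alpha\rfloor-1$ satisfies $j+1<\alpha<j+2$. This value is eventually admissible in both results. Since $\varepsilon$ is arbitrary, 1) and 2) follow.

For $n\ge(Cr)^2$, the choices made for 1) also prove 3). For $n<(Cr)^2$, the minimum in 3) is $\Theta(n)$, and the identity matrix gives the upper bound. For the lower bound, put
$$r'=\lfloor\sqrt n/C\rfloor<r,\qquad k'=\min\{k,r'+1\},\qquad\delta'=(k'-1)/r'.$$
Then $r'\to\infty$ and $\delta\le\delta'\le1$. A matrix with $\delta_k\le\delta$ also has $\delta_{k'}\le\delta'$, so Theorem 3.6 with $j=1$ gives $M\ge3r'^2=\Omega(n)$. ∎

Normalizing the columns of a matrix with $\delta_k\le\delta\le1/3$ gives a matrix with $\delta_k\le2\delta/(1-\delta)\le3\delta$. Hence, for $\delta\le1/3$, part 3) remains true for nonnegative matrices whose columns need not be unit vectors.

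## IV. EXAMPLES

### A. The Projective Line and Elliptic Curves

Fix $\delta$, let $n=k^{\alpha+o(1)}$ with $\alpha>2$ not an integer, and put $d=\lfloor\alpha\rfloor$. DeVore's construction with polynomials of degree at most $d$ over a field of size $(1+o(1))dr$ has $(d^2+o(1))r^2$ rows.

Theorem 3.1 and Lemma 1.1 cannot do better with any curves of bounded genus, including elliptic curves. Indeed, they require $w\ge r\deg G$, while $w\le(1+o(1))q$. Thus, $m=wq\ge(1-o(1))r^2(\deg G)^2$. If $m=O(r^2)$, then $q=O(r)$, and $n\le q^{\deg G+1}$ forces $\deg G\ge d$.

The limiting values of $m/r^2$ compare as follows.

| $d$ | 2 | 3 | 4 | 5 | 10 | general |
|---|---|---|---|---|---|---|
| Curves of bounded genus | 4 | 9 | 16 | 25 | 100 | $d^2$ |
| Theorem 3.7 (optimal) | 4 | 8 | 12 | 16 | 36 | $4(d-1)$ |

So DeVore's bound is asymptotically optimal for $2<\alpha<3$, and it is improved for every noninteger $\alpha>3$.

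### B. Hermitian Curves

The Hermitian curve over $\mathbb F_{Q^2}$ has genus $Q(Q-1)/2$ and $Q^3$ affine rational points. Take $G$ to be $Q^2$ times the point at infinity. Theorem 3.1 gives
$$m=Q^5,\qquad n=Q^{Q^2+Q+2},\qquad\mu\le1/Q.$$
For fixed $\delta$, this yields the RIP of order $k=\lfloor\delta Q\rfloor+1$. For the same $n$, $k$, and $\delta$, the bound (2) is $O(Q^4\log Q)$. By Theorem 3.7, the optimal number of rows is $(4+o(1))Q^4$.

### C. Polynomial Running Time

Increasing $w$ shrinks the sets $T$ in (7), so rows can be traded for time. In particular, the constant in the $O(r^2\log n)$ bound obtained from [14] can be made arbitrarily small in polynomial time.

*Corollary 4.1:* For each $0<c<1$, there is a constant $C$ with the following property. If $r\ge C$ and $n\ge k\ge C\log^2r$, then a column-normalized binary matrix with $n$ columns, at most $cr^2\log n$ rows, and $\delta_k\le\delta$ can be computed deterministically in time $n^C$.

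*Proof:* Put $q=\lceil3k/\delta\rceil\le4r$. If $n<q$, take the identity matrix. Otherwise, apply Theorem 3.2 with
$$\varepsilon=\tfrac12,\qquad j=\Big\lceil\frac{2\log n}{\log q}\Big\rceil,\qquad w=\Big\lfloor\frac{cq\log n}{16}\Big\rfloor.$$
The conditions (5) hold when the present $C$ is large. We obtain $\delta_k\le3k/q\le\delta$ and $wq\le cr^2\log n$. The running time is polynomial because $q^j\le n^3$ and $(\log n)/\lambda\le32/c$. ∎

## V. CONCLUSION

When $k$ is large compared with $\log^2(k/\delta)$, we have determined the order of the least number of rows of a binary RIP matrix. We have also found the leading constant in the two ranges of Theorem 3.7. In these ranges, the optimum is attained asymptotically by matrices of the block form used in [6] and [12], and arbitrary nonnegative entries give no asymptotic advantage.

Two questions remain. First, our optimal matrices take quasi-polynomial time to construct, and we do not know a polynomial-time or algebraic construction with the same number of rows in general. Second, we improve the RIP bound but not the coherence bound. Extending our upper bound to $k=2$ would give constant-weight codes beyond the Gilbert–Varshamov bound, and the present method does not reach that case.
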